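# The Energy Floor of ReLU Simplicial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-smoothing in simplicial neural networks (SNNs) is usually diagnosed by the decay of the Hodge Dirichlet energy. We ask how small this energy can be, relative to the squared feature norm, after a ReLU layer. On graphs it can vanish. We show that on simplices of order $k\ge1$, oriented as usual by the order of their vertices, it has a positive *floor* that no choice of weights, receptive fields or depth can cross. We determine the worst-case floor in every order, up to constants depending on $k$. On $n$ vertices it is $\Theta(n^{-\lceil k/2\rceil})$, except for edges, where it is exactly $4\sin^2(\pi/2n)$. For $k\ge2$ the floor is also bounded below in terms of the maximum degree $\Delta$ alone. Its worst case is then $\Theta(\Delta^{-\lceil k/2\rceil})$, except for tetrahedra, where it is $\Theta(\Delta^{-3})$. Consequently, the energy of a ReLU SNN vanishes only if its features do. The floor also replaces the spectral gap as the decay rate of rectified heat diffusion.

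## 1 Introduction

Simplicial neural networks process signals on the nodes, edges, triangles and higher simplices of a complex [2, 3, 4]. The continuous model COSIMO of Einizade et al. [1] alternates heat diffusion on the lower and upper Hodge Laplacians with a pointwise nonlinearity. Its over-smoothing analysis follows the one for graph neural networks (GNNs) [5, 6]: it takes ReLU or LeakyReLU and bounds the Dirichlet energy from above.

On a graph, this approach works because the smoothest signals are constant, and ReLU maps constants to constants. In higher orders, the smoothest signals circulate around holes, and their signs depend on the reference orientations. ReLU is not orientation equivariant [3, 9], so the convention matters. The usual convention lists the vertices of each simplex in increasing order [3]. This leads to a question that, to our knowledge, has not been studied: *how smooth can the output of a ReLU layer be?*

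We answer it in every order. The contributions of this paper are:

- We prove lower bounds on the energy of nonnegative $k$-signals on every complex. For $k\ge2$ they are independent of its size and topology (Theorem 4.2).
- We construct complexes that match these bounds up to constants (Theorem 4.3 and Table 1).
- We show that, with ReLU or LeakyReLU, energy decay in orders $k\ge1$ forces the features themselves to vanish (Corollary 5.1 and Theorem 5.3).
- We show that the floor is the sharp rate at which rectified heat diffusion erases signals, including those that linear diffusion keeps forever (Theorem 5.5).

**Table 1.** Smallest possible ratio of Dirichlet energy to squared norm after a ReLU layer. The implied constants depend only on $k$.

| Order | At most $n$ vertices | Maximum degree at most $\Delta$ |
|---|---|---|
| $k=0$ | $0$ | $0$ |
| $k=1$ | $4\sin^2(\pi/2n)$ | $0$ (infimum, $\Delta\ge2$) |
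| $k=2$ | $\Theta(n^{-1})$ | $\Theta(\Delta^{-1})$ |
| $k=3$ | $\Theta(n^{-2})$ | $\Theta(\Delta^{-3})$ |
| $k\ge4$ | $\Theta(n^{-\lceil k/2\rceil})$ | $\Theta(\Delta^{-\lceil k/2\rceil})$ |

## 2 Related Work

Oono and Suzuki [5] and Cai and Wang [6] established over-smoothing for ReLU GNNs. A key step in [6] is that ReLU and LeakyReLU do not increase the graph Dirichlet energy. Bodnar et al. [7] observed that this step can fail for signed sheaves. Roth and Liebig [10] stressed that energy decay may merely reflect shrinking features.

For SNNs, upper bounds on the energy were given by Yang et al. [4] and Einizade et al. [1]. More recently, Liao et al. [8] normalized the energy by the feature norm and called a network *harmonic-dominant* if the quotient tends to zero. They determined when linear SNNs are harmonic-dominant. They extended this, for small inputs, to activations that agree with the identity to second order at the origin, a class that excludes ReLU.

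The closest combinatorial work is that of Linial and Morgenstern [11] on oriented complexes with no nonzero nonnegative cycle. Their Propositions 2.2 and 4.1 each imply that the increasing orientation has this property. That gives positivity of the floor, but no estimate of it. Ordinary spectral bounds do not help: the Hodge Laplacian can have a kernel, and its smallest nonzero eigenvalue can be exponentially small in the number of simplices [12].

Our proofs borrow two ideas from triangulations of cyclic polytopes: contracting consecutive vertices, as in Rambau [14], and recording alternate vertices of a simplex, as in Oppermann and Thomas [15]. We use them to obtain sharp $\ell_2$ inequalities for all nonnegative chains.

## 3 Preliminaries

### 3.1 Notation and Simplicial Complexes

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Inequalities between signals are entrywise, and $\mathbf x_\pm=\max(\pm\mathbf x,0)$.

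**Simplicial complex.** Let $\mathcal X$ be a finite simplicial complex with $k$-simplices $\mathcal X_k$ and $n$ linearly ordered vertices. Its maximum degree $\Delta$ is the largest number of edges at a vertex. Every simplex is oriented by listing its vertices in increasing order. Our lower bounds hold for every ordering of the vertices.

**Simplicial signal.** A $k$-signal is a vector $\mathbf x\in\mathbb R^{\mathcal X_k}$. The incidence matrix $\mathbf B_k$ acts by

$$(\mathbf B_k\mathbf x)(\tau)=\sum_{u\notin\tau}(-1)^{|\{w\in\tau\,:\,w<u\}|}\,\mathbf x(\tau\cup\{u\}), \tag{1}$$

where $\mathbf x$ is zero outside $\mathcal X_k$. The lower, upper and full Hodge Laplacians are $\mathbf L_{k,d}=\mathbf B_k^\top\mathbf B_k$, $\mathbf L_{k,u}=\mathbf B_{k+1}\mathbf B_{k+1}^\top$ and $\mathbf L_k=\mathbf L_{k,d}+\mathbf L_{k,u}$, with $\mathbf B_0=\mathbf 0$. Signals in $\ker\mathbf L_k$ are *harmonic*, and $\beta_k=\dim\ker\mathbf L_k$. We put $\Lambda=\max_j\lambda_{\max}(\mathbf L_j)$.

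**Definition 3.1** (from [4]). The Dirichlet energy of a $k$-signal, or of a matrix $\mathbf X$ whose columns are $k$-signals, is

$$E(\mathbf X)=\|\mathbf B_k\mathbf X\|^2+\|\mathbf B_{k+1}^\top\mathbf X\|^2 .$$

### 3.2 Continuous Simplicial Neural Network

A COSIMO layer [1] computes $\mathbf X_k^l=\sigma(\mathbf Z_k^l)$, where

$$\begin{aligned}\mathbf Z_k^l={}&e^{-t_d\mathbf L_{k,d}}\big(\mathbf B_k^\top\mathbf X_{k-1}^{l-1}\boldsymbol\Theta^l_{k,d}+\mathbf X_k^{l-1}\boldsymbol\Psi^l_{k,d}\big)\\&+e^{-t_u\mathbf L_{k,u}}\big(\mathbf B_{k+1}\mathbf X_{k+1}^{l-1}\boldsymbol\Theta^l_{k,u}+\mathbf X_k^{l-1}\boldsymbol\Psi^l_{k,u}\big).\end{aligned} \tag{2}$$

Here $t_d,t_u>0$ are the receptive fields, and $\boldsymbol\Theta,\boldsymbol\Psi$ are weight matrices. The activation is $\sigma(z)=\max(z,\alpha z)$, with $\alpha=0$ for ReLU and $0<\alpha<1$ for LeakyReLU.

All proofs are in Appendices A–D.

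## 4 The Energy Floor

We first define the floor and bound it from below. We then show that the bounds cannot be improved.

**Definition 4.1.** For $\mathcal X_k\neq\emptyset$, the *energy floor* in order $k$ is

$$\gamma_k=\min_{\mathbf x\ge0,\ \mathbf x\ne0}\frac{E(\mathbf x)}{\|\mathbf x\|^2}.$$

In the language of [13], this is the smallest Pareto eigenvalue of $\mathbf L_k$. Constant signals give $\gamma_0=0$.

### 4.1 Lower Bounds

**Theorem 4.2.** *Let $\mathcal X$ have $n$ vertices and maximum degree $\Delta$. Every nonnegative $k$-signal satisfies $\|\mathbf B_k\mathbf x\|^2\ge c\,\|\mathbf x\|^2$, and hence $\gamma_k\ge c$, where*

$$c=\begin{cases}4\sin^2(\pi/2n), & k=1,\\ \Delta^{-k/2}, & k\ge2\text{ even},\\ \max\{\tfrac12n^{-2},\ 4\Delta^{-3}\}, & k=3,\\ \tfrac12\Delta^{-(k+1)/2}, & k\ge5\text{ odd}.\end{cases}$$

The proof reduces order $k$ to order $k-2$ inside the neighborhood of a vertex, at the cost of one factor $\Delta$. This explains the exponent $\lceil k/2\rceil$.

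It also explains the exceptions. Edges lose an extra factor along long paths. The reduction passes this loss to tetrahedra, giving $\Delta^{-3}$. A separate argument, based on Hardy's inequality, shows that tetrahedra have no such loss in terms of $n$. The loss therefore does not reach order five.

### 4.2 Sharpness

**Theorem 4.3.** *For each $k\ge2$ there is a constant $C_k$ such that the following hold.*

1. *For $n\ge2$, the increasing path on $n$ vertices has $\gamma_1=4\sin^2(\pi/2n)$.*
2. *For $k\ge2$ and $n\ge k+1$, some complex with at most $n$ vertices has $\gamma_k\le C_k\,n^{-\lceil k/2\rceil}$.*
3. *For $\Delta\ge3$, some complex of maximum degree at most $\Delta$ has $\gamma_3\le C_3\,\Delta^{-3}$.*

A complex on $n$ vertices has maximum degree at most $n-1$, so Theorems 4.2 and 4.3 give every entry of Table 1. In particular, for large $\Delta$, tetrahedral signals can be smoother than signals of order four.

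**Remark 4.4.** Normalizing the incidence matrix does not remove the floor. Let $\hat{\mathbf B}_k=\mathbf D\mathbf B_k\mathbf D'$, where $\mathbf D,\mathbf D'$ are positive diagonal matrices with smallest diagonal entries $d,d'$. Since $\mathbf D'$ preserves nonnegativity, $\|\hat{\mathbf B}_k\mathbf x\|^2\ge(dd')^2c\,\|\mathbf x\|^2$ for $\mathbf x\ge0$.

**Remark 4.5.** The orientation convention is essential. If simplices may be oriented freely, a bottom eigenvector of $\mathbf L_k$ can be made nonnegative. The floor then equals $\lambda_{\min}(\mathbf L_k)$, which is zero when $\beta_k>0$.

## 5 Consequences for Over-smoothing

Throughout this section $k\ge1$.

### 5.1 Energy Decay and Feature Decay

Applying Definition 4.1 to each column gives the following.

**Corollary 5.1.** *The output of any SNN layer that ends in ReLU satisfies*

$$\gamma_k\|\mathbf X_k^l\|^2\le E(\mathbf X_k^l)\le\Lambda\|\mathbf X_k^l\|^2 .$$

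*Thus the energy tends to zero if and only if the features do, and the network is never harmonic-dominant.*

This covers discrete, continuous and attention-based layers, with arbitrary weights and biases.

**Remark 5.2.** The constant $\gamma_k$ is attained at every depth. In (2), take ReLU, two channels, $\boldsymbol\Theta=\mathbf 0$, and both matrices $\boldsymbol\Psi$ equal to $\frac12\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$. Put

$$\mathbf H=\tfrac12\big(e^{-t_d\mathbf L_{k,d}}+e^{-t_u\mathbf L_{k,u}}\big). \tag{3}$$

The input $(\mathbf x_+,\mathbf x_-)$ yields $((\mathbf H^l\mathbf x)_+,(\mathbf H^l\mathbf x)_-)$ at layer $l$. Since $\mathbf H$ is invertible, we can make $\mathbf H^l\mathbf x$ a minimizer in Definition 4.1.

For fixed $\mathbf x$, the same features converge to $(\mathbf h_+,\mathbf h_-)$, where $\mathbf h$ is the harmonic part of $\mathbf x$. Only $\beta_k$ numbers survive, yet the limiting energy is at least $\gamma_k\|\mathbf h\|^2$. The floor therefore does not guarantee informative features. It shows that the Dirichlet energy can miss their collapse.

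LeakyReLU outputs may have both signs, but a signal and its image cannot both be smooth.

**Theorem 5.3.** *For $0\le\alpha<1$ and every matrix $\mathbf Z$ of $k$-signals,*

$$(1-\alpha)\sqrt{\gamma_k}\,\|\mathbf Z\|\le2\sqrt{E(\sigma(\mathbf Z))}+(1+\alpha)\sqrt{E(\mathbf Z)}. \tag{4}$$

*If all weights in (2) have spectral norm at most $\omega$, then*

$$\tfrac{1-\alpha}{2}\sqrt{\gamma_k}\,\|\mathbf X_k^l\|\le\sqrt{E(\mathbf X_k^l)}+\omega\Big(2\sqrt{E(\mathbf X_k^{l-1})}+\sqrt{\Lambda E(\mathbf X_{k-1}^{l-1})}+\sqrt{\Lambda E(\mathbf X_{k+1}^{l-1})}\Big).$$

*In particular, if the energies in orders $k-1$, $k$ and $k+1$ tend to zero, then $\mathbf X_k^l\to\mathbf 0$.*

**Remark 5.4.** By (4), *every* nonzero harmonic signal satisfies $E(\sigma(\mathbf h))>0=E(\mathbf h)$. The graph inequality $E(\sigma(\mathbf X))\le E(\mathbf X)$ of [6], applied to Hodge energies in [1, Lemma D.2], thus fails whenever $\beta_k>0$.

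This affects the bound in [1, Theorem 5.3]. Take unit scalar weights, $\mathbf X_k^0=\mathbf h$ and $\mathbf X_{k\pm1}^0=\mathbf 0$. Then $\mathbf X_k^1=\sigma(2\mathbf h)$ has the same positive energy for all receptive fields. The stated bound tends to zero as $t_d,t_u\to\infty$, when its $\lambda_{\min}$ is read, as in its proof, as the smallest nonzero eigenvalue.

### 5.2 The Rate of Rectified Diffusion

Set $\boldsymbol\Theta=\mathbf 0$ and $\boldsymbol\Psi_{k,d}=\boldsymbol\Psi_{k,u}=\frac12\mathbf I$. Without an activation, (2) then preserves harmonic signals at every depth. With ReLU, every signal decays, and the floor sets the rate.

**Theorem 5.5.** *Consider (2) with ReLU, $\boldsymbol\Theta=\mathbf 0$, $t_d=t_u=t\le1/\Lambda$, and $\|\boldsymbol\Psi^l_{k,d}\|_2,\|\boldsymbol\Psi^l_{k,u}\|_2\le\frac12$. Let $\rho_l$ be the supremum of $\|\mathbf X_k^l\|^2/\|\mathbf X_k^0\|^2$ over all such networks, of any width, and all nonzero inputs $\mathbf X_k^0\ge0$. Then*

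$$\Big(1-\frac{t\gamma_k}{2}\Big)^{2l}\le\rho_l\le\Big(1-\frac{1-e^{-2t\Lambda}}{2\Lambda}\,\gamma_k\Big)^{l}.$$

*In particular, $\rho_l\to e^{-\gamma_kT}$ as $t\to0$ and $lt\to T$.*

The depth needed to halve every input is therefore $\Theta(1/(t\gamma_k))$. For $k\ge2$, the corresponding diffusion time is at most polynomial in $\Delta$, however large the complex and however small its spectral gap.

## 6 Examples

**Triangle meshes.** On every mesh of maximum degree $\Delta$, ReLU features on triangles satisfy $E(\mathbf X_2)\ge\|\mathbf X_2\|^2/\Delta$. Adding more triangles does not weaken this bound as long as the degree stays bounded.

**A triangle with three books.** Give the triangle $\{a<v<b\}$ the value $1$. Attach $q$ new triangles of value $1/q$ along each of its edges. Place their new vertices between $a$ and $v$ for the edge $av$, between $v$ and $b$ for $vb$, and above $b$ for $ab$. The boundary cancels on the three original edges and equals $\pm1/q$ on the $6q$ new ones. Since $\Delta=2q+2$, this clique complex satisfies

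$$\frac1\Delta\le\gamma_2\le\frac{6/q}{1+3/q}=\frac{12}{\Delta+4}.$$

**A cycle.** On the cycle $1,2,\dots,n$ with $n\ge4$, a harmonic signal equals $1$ on each edge $\{i,i+1\}$ and $-1$ on $\{1,n\}$. ReLU deletes one entry and raises the energy from $0$ to $2$.

## 7 Conclusion and Limitations

We determined how smooth a rectified simplicial signal can be, in every order and in terms of both the number of vertices and the maximum degree. Above order zero, the Dirichlet energy of a ReLU network is comparable to its squared feature norm, so its decay is a statement about scale.

For $k\ge2$, the exponents are sharp but the constants are not optimized. We have not decided whether clique complexes attain all of the exponents. The results do not apply to odd activations such as $\tanh$, and Theorem 5.5 assumes no coupling between orders.

## A Proof of Theorem 4.2

A *$j$-chain* is a finitely supported real function on the $(j+1)$-subsets of an ordered set. We write $\partial$ for the operator (1), which does not depend on an ambient complex. In this appendix only, we also apply (1) to $0$-chains, with $\tau=\emptyset$. Then $\partial\mathbf y=\sum_v\mathbf y(v)$, so

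$$\|\mathbf y\|^2\le\|\partial\mathbf y\|^2\quad\text{for every nonnegative $0$-chain }\mathbf y. \tag{5}$$

Let $I$ be a set of consecutive vertices immediately below a vertex $v$. For sets $\rho$ disjoint from $I\cup\{v\}$, define

$$(P_{I,v}\mathbf x)(\rho)=\sum_{a\in I}\mathbf x(\rho\cup\{a,v\}),$$

and let the value be zero on all other sets. This operator lowers the order by two and preserves nonnegativity.

**Lemma A.1.** *For chains of order at least two, $\partial P_{I,v}\mathbf x=P_{I,v}\partial\mathbf x$.*

*Proof.* Both sides vanish on sets that meet $I\cup\{v\}$. For any other $\rho$,

$$(P_{I,v}\partial\mathbf x)(\rho)=\sum_{a\in I}\ \sum_{u\notin\rho\cup\{a,v\}}(-1)^{|\{w\in\rho\cup\{a,v\}\,:\,w<u\}|}\,\mathbf x(\rho\cup\{a,v,u\}).$$

Suppose $u\in I$. The same elements of $\rho\cup\{v\}$ lie below $a$ and below $u$, and exactly one of $a<u$ and $u<a$ holds. Hence the terms $(a,u)$ and $(u,a)$ cancel.

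If $u\notin I$, then both or neither of $a,v$ lie below $u$, so the sign is $(-1)^{|\{w\in\rho:w<u\}|}$. These terms sum to $(\partial P_{I,v}\mathbf x)(\rho)$. ∎

**Lemma A.2.** *Let $k\ge2$. Suppose that $\|\mathbf y\|^2\le K\|\partial\mathbf y\|^2$ for all nonnegative $(k-2)$-chains on at most $\Delta$ vertices. Then $\|\mathbf x\|^2\le\Delta K\|\partial\mathbf x\|^2$ for all nonnegative $k$-signals on complexes of maximum degree at most $\Delta$.*

*Proof.* Write $P_v=P_{I,v}$, where $I$ consists of all vertices below $v$. The entries of the chains $P_v\mathbf x$ are obtained by grouping simplices that agree in all but their first vertex, and summing $\mathbf x$ over each group. Every simplex lies in exactly one group. Since $\mathbf x\ge0$,

$$\|\mathbf x\|^2\le\sum_v\|P_v\mathbf x\|^2.$$

The chain $P_v\mathbf x$ lives on neighbors of $v$. The hypothesis and Lemma A.1 therefore give $\|P_v\mathbf x\|^2\le K\|P_v\partial\mathbf x\|^2$.

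The same grouping applies to $\partial\mathbf x$. Each group contains at most $\Delta$ simplices of the complex, because their first vertices are distinct neighbors of $v$. By Cauchy–Schwarz, $\sum_v\|P_v\partial\mathbf x\|^2\le\Delta\|\partial\mathbf x\|^2$. ∎

**Lemma A.3.** *Let $\mu_n=4\sin^2(\pi/2n)$, so that $\mu_n\ge4/n^2$. Every nonnegative $1$-chain on $\{1,\dots,n\}$ satisfies*

$$\mu_n\sum_{w<b}(b-w)\,\mathbf y(w,b)^2\le\|\partial\mathbf y\|^2 .$$

*Proof.* Put $\phi(c)=\sum_{w\le c<b}\mathbf y(w,b)$. Then $\phi(0)=\phi(n)=0$ and $(\partial\mathbf y)(c)=\phi(c-1)-\phi(c)$. The tridiagonal matrix of size $n-1$ with entries $-1,2,-1$ has smallest eigenvalue $\mu_n$. Hence $\|\partial\mathbf y\|^2\ge\mu_n\sum_c\phi(c)^2$.

By nonnegativity, $\phi(c)^2\ge\sum_{w\le c<b}\mathbf y(w,b)^2$. The edge $\{w,b\}$ is counted for $b-w$ values of $c$. ∎

**Lemma A.4.** *Every nonnegative $3$-chain on $n$ vertices satisfies $\|\mathbf x\|^2\le2n^2\|\partial\mathbf x\|^2$.*

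*Proof.* Take the vertices to be $\{1,\dots,n\}\subset\mathbb Z$. For $m\ge1$, let $\mathbf y_{v,m}=P_{I,v}\mathbf x$ with $I=\{v-m,\dots,v-1\}$. This is a nonnegative $1$-chain on $\{1,\dots,n\}$. Define

$$S=\sum_v\sum_{m\ge1}\frac1{m^2}\sum_{w<b}(b-w)\,\mathbf y_{v,m}(w,b)^2 .$$

For $v<w<b$ we have $\mathbf y_{v,m}(w,b)^2\ge\sum_{a\in I}\mathbf x(a,v,w,b)^2$. Since $\sum_{m\ge g}m^{-2}\ge1/g$,

$$S\ge\sum_{a<v<w<b}\frac{b-w}{v-a}\,\mathbf x(a,v,w,b)^2. \tag{6}$$

To bound $S$ from above, put $\eta_{v,u}(g)=(\partial\mathbf x)(\{v-g,v,u\})$ if $u\notin[v-g,v]$, and $\eta_{v,u}(g)=0$ otherwise. By Lemma A.1,

$$\|\partial\mathbf y_{v,m}\|^2\le\sum_u\Big(\sum_{g=1}^m\eta_{v,u}(g)\Big)^2 .$$

Hardy's inequality [16, Theorem 326] states that $\sum_{m\ge1}m^{-2}\big(\sum_{g\le m}\eta(g)\big)^2\le4\sum_g\eta(g)^2$. Combining it with Lemma A.3 gives

$$S\le\frac{n^2}{4}\cdot4\sum_{v,u,g}\eta_{v,u}(g)^2=2n^2\|\partial\mathbf x\|^2. \tag{7}$$

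The equality holds because each triangle is counted twice: $\{v-g,v\}$ is either its first two or its last two vertices.

Reversing the order of the vertices, while keeping the values of $\mathbf x$, changes $\partial\mathbf x$ only by a global sign. So (6) and (7) also hold with the ratio $(v-a)/(b-w)$. A positive number and its reciprocal sum to at least $2$. Adding the two inequalities gives $2\|\mathbf x\|^2\le4n^2\|\partial\mathbf x\|^2$. ∎

*Proof of Theorem 4.2.* Lemma A.3 settles $k=1$, and Lemma A.4 gives the bound in terms of $n$ for $k=3$.

By (5) and Lemmas A.3 and A.4, the inequality $\|\mathbf y\|^2\le K_j(N)\|\partial\mathbf y\|^2$ holds for nonnegative $j$-chains on at most $N$ vertices, with

$$K_0(N)=1,\qquad K_1(N)=N^2/4,\qquad K_3(N)=2N^2 .$$

A complex on $N$ vertices has degree at most $N$. Induction with Lemma A.2 therefore allows $K_{2m}(N)=N^m$ and $K_{2m+1}(N)=2N^{m+1}$ for $m\ge1$.

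One more application of Lemma A.2 gives $\|\mathbf x\|^2\le\Delta K_{k-2}(\Delta)\|\partial\mathbf x\|^2$. The factor $\Delta K_{k-2}(\Delta)$ equals $\Delta^{k/2}$ for even $k$, equals $\Delta^3/4$ for $k=3$, and equals $2\Delta^{(k+1)/2}$ for odd $k\ge5$. ∎

## B Proof of Theorem 4.3

Vertices are now real numbers. The bracket $[v_0,\dots,v_k]$ denotes the chain that is antisymmetric in its entries and equals the indicator of the simplex when they increase. Thus

$$\partial[v_0,\dots,v_k]=\sum_i(-1)^i[v_0,\dots,\widehat{v_i},\dots,v_k].$$

A *pool* is a set of $q$ vertices. A pool inside a bracket stands for the average over its elements. A bracket with $j$ disjoint pools, whose other entries are distinct and lie outside them, has squared norm $q^{-j}$.

In each construction, the complex is generated by the support of a nonnegative $k$-chain $\mathbf x$. It has no $(k+1)$-simplices, so $E(\mathbf x)=\|\partial\mathbf x\|^2$. Bounded values of $n$ and $\Delta$ are covered by a single simplex, after enlarging $C_k$.

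### B.1 Paths

On the increasing path, $\mathbf L_1$ is the tridiagonal matrix in the proof of Lemma A.3. Its eigenvector for $\mu_n$ is $(\sin(\pi i/n))_{i=1}^{n-1}$, which is positive. ∎

### B.2 The Bound in Terms of the Number of Vertices

Map $1,\dots,2k+3$ to $\mathbb R^k$ by $u\mapsto(u,u^2,\dots,u^k)$. By the Vandermonde determinant, any $k+1$ of these points, listed in increasing order, span a positively oriented simplex. Let $s_0$ be the simplex on the $k+1$ even points.

Start from $s_0$ and add the odd points one at a time, joining each to the boundary facets visible from it. This produces a triangulation of the convex hull that contains $s_0$, known as a placing triangulation [17, Section 4.3]. Let $\mathbf T\ge0$ be the sum of its $k$-simplices.

Interior faces cancel in $\partial\mathbf T$, since all simplices are positively oriented. So $\partial\mathbf T$ has entries $\pm1$ on facets of the convex hull and vanishes elsewhere.

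If $\tau$ is such a facet, the polynomial $\prod_{w\in\tau}(u-w)$ has constant sign on the points outside $\tau$. Every maximal run of consecutive integers in $\tau$ therefore has even length, or contains $1$ or $2k+3$. This is Gale's evenness condition [18, Theorem 0.7]. In either case, the run has at least as many odd points as even points. Hence $\tau$ has at least $\lceil k/2\rceil$ odd points.

Replace each odd point by a pool of $q$ numbers within distance $1/3$ of it, and call the resulting chain $\mathbf x$. The order is preserved, so $\mathbf x\ge0$. Also $\mathbf x(s_0)=1$. Different facets give terms of $\partial\mathbf x$ with disjoint supports, so

$$\frac{\|\partial\mathbf x\|^2}{\|\mathbf x\|^2}\le\binom{2k+3}{k}\,q^{-\lceil k/2\rceil}.$$

At most $(2k+3)q$ vertices are used. Take $q=\lfloor n/(2k+3)\rfloor$. ∎

### B.3 Tetrahedra of Bounded Degree

We construct $\mathbf x\ge0$ with maximum degree $O(q)$, with $\|\mathbf x\|\ge\frac23q^3$, and with $\|\partial\mathbf x\|\le26q^{3/2}$. Taking $q$ to be a small constant multiple of $\Delta$ then proves part 3. The idea is to start from the join of two paths and spread its boundary over $q$ times as many triangles.

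**Step 1: the join.** Put $f_i=\min(i,2q-i)$ for $0\le i\le2q$. For $0\le i\le2q-1$, put

$$\epsilon_i=f_i-f_{i+1}\in\{\pm1\},\qquad p_i=i-2q,\qquad r_i=i+1 .$$

Exactly $q$ of the signs $\epsilon_i$ are positive. Define

$$\mathbf x_0=\sum_{i,j=1}^{2q-1}f_if_j\,[p_{i-1},p_i,r_{j-1},r_j],\qquad\text{so that}\qquad\|\mathbf x_0\|=\sum_if_i^2\ge\tfrac23q^3 .$$

Below, unless stated otherwise, $i$ ranges over $1,\dots,2q-1$ and $j$ over $0,\dots,2q-1$.

Let $\iota$ negate every entry of a bracket. It is an isometry and commutes with $\partial$. It preserves nonnegative $3$-chains, since reversing four entries is an even permutation. Using $-p_j=r_{2q-1-j}$, $f_{2q-i}=f_i$ and $\epsilon_{2q-1-j}=-\epsilon_j$, we obtain

$$\partial\mathbf x_0=\mathbf A+\iota\mathbf A,\qquad\mathbf A=\sum_{i,j}\epsilon_jf_i\,[p_{i-1},p_i,r_j].$$

It suffices to find a $3$-chain $\mathbf z\ge0$ of maximum degree $O(q)$ with $\|\mathbf A+\partial\mathbf z\|\le13q^{3/2}$. We then take $\mathbf x=\mathbf x_0+\mathbf z+\iota\mathbf z$, which satisfies $\mathbf x\ge\mathbf x_0\ge0$.

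**Step 2: separating the two paths.** For $1\le i\le2q$, introduce the vertices $c_{i,j}=r_j+\epsilon_j\,i/(5q)$. They are distinct and positive. Put

$$\mathbf z_1=\sum_{i,j}\epsilon_jf_i\big([p_{i-1},p_i,r_j,c_{i,j}]+[p_i,r_j,c_{i,j},c_{i+1,j}]\big).$$

If $\epsilon_j=1$, both brackets are increasing. If $\epsilon_j=-1$, then $c_{i+1,j}<c_{i,j}<r_j$, and each bracket is one transposition away from increasing. Hence $\mathbf z_1\ge0$.

Expanding the boundary gives

$$\mathbf A+\partial\mathbf z_1=\mathbf R+\sum_i\mathbf y_i+\sum_i\mathbf y_i'+\sum_j\mathbf y_j'',$$

where

$$\begin{aligned}\mathbf R&=\sum_{i,j=0}^{2q-1}\epsilon_i\epsilon_j\,[p_i,r_j,c_{i+1,j}],&\mathbf y_i&=f_i\sum_j\epsilon_j\,[p_{i-1},p_i,c_{i,j}],\\ \mathbf y_i'&=-f_i\sum_j\epsilon_j\,[p_i,c_{i,j},c_{i+1,j}],&\mathbf y_j''&=\epsilon_j\sum_if_i\,[r_j,c_{i,j},c_{i+1,j}].\end{aligned}$$

The first term is already small, since $\|\mathbf R\|=2q$.

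**Step 3: spreading $\mathbf y_i'$ and $\mathbf y_j''$.** Let $\mathbf y$ be one of these $4q-1$ chains. It has at most $2q$ triangles, with coefficients at most $q$ in absolute value, so $\|\mathbf y\|^2\le2q^3$. Each edge lies in at most two of its triangles.

Choose pools of new vertices for this chain: $W_+$ above its vertices and $W_-$ below them. Extending brackets linearly, add the nonnegative chain

$$\mathbf z_{\mathbf y}=[\mathbf y_+,W_+]+[W_-,\mathbf y_-].$$

Then

$$\mathbf y+\partial\mathbf z_{\mathbf y}=[\partial\mathbf y_+,W_+]-[W_-,\partial\mathbf y_-].$$

A triangle has three edges and each edge lies in at most two triangles, so $\|\partial\mathbf y_\pm\|^2\le6\|\mathbf y_\pm\|^2$. The remainder therefore has squared norm at most $6\|\mathbf y\|^2/q\le12q^2$. Different chains use different pools, so their remainders have disjoint supports. Their total squared norm is at most $48q^3$.

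**Step 4: spreading $\mathbf y_i$.** Write $a=p_{i-1}$ and $b=p_i$, and let $Q_\pm=\{c_{i,j}:\epsilon_j=\pm1\}$. These are pools above $b$, and

$$\mathbf y_i=qf_i\big([a,b,Q_+]-[a,b,Q_-]\big).$$

Choose pools of new vertices for this index: $U$ below $a$, and $M$ between $a$ and $b$. Add the nonnegative chain

$$\tilde{\mathbf z}_i=qf_i\big([a,M,b,Q_+]+[U,a,M,b]+[U,a,b,Q_-]\big).$$

All triangles containing the edge $ab$ cancel, leaving

$$\mathbf y_i+\partial\tilde{\mathbf z}_i=qf_i\big([M,b,Q_+]+[a,M,Q_+]-[U,M,b]-[U,a,M]-[U,b,Q_-]+[U,a,Q_-]\big).$$

The six brackets have disjoint supports and two pools each. The squared norm is therefore $6f_i^2\le6q^2$. The remainders for different $i$ have disjoint supports, so their total squared norm is at most $12q^3$.

**Step 5: norms and degrees.** Let $\mathbf z$ be the sum of $\mathbf z_1$ and all chains added in Steps 3 and 4. Then

$$\|\mathbf A+\partial\mathbf z\|\le2q+\big(\sqrt{48}+\sqrt{12}\big)q^{3/2}\le13q^{3/2}.$$

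It remains to bound the degrees in $\mathbf x_0+\mathbf z_1$ and in the added chains.

- The neighbors of $p_i$ in $\mathbf x_0+\mathbf z_1$ are among $p_{i\pm1}$ and the vertices $r_j,c_{i,j},c_{i+1,j}$, over all $j$.
- The neighbors of $r_j$ are among $r_{j\pm1}$ and the vertices $p_i,c_{i,j}$, over all $i$.
- The neighbors of $c_{i,j}$ are among $p_{i-1},p_i,r_j,c_{i\pm1,j}$.
- Each chain added in Steps 3 and 4 involves at most $6q+1$ vertices, and each vertex belongs to at most four of these chains.

Thus $\mathbf x_0+\mathbf z$ has maximum degree $O(q)$. Adding $\iota\mathbf z$ at most doubles this bound. ∎

## C Proof of Theorem 5.3

Entrywise,

$$2\sigma(\mathbf Z)-(1+\alpha)\mathbf Z=(1-\alpha)|\mathbf Z| .$$

The right-hand side is nonnegative, so its energy is at least $(1-\alpha)^2\gamma_k\|\mathbf Z\|^2$. Since $\sqrt{E(\mathbf X)}=\|\mathbf L_k^{1/2}\mathbf X\|$ is a seminorm, the triangle inequality gives (4).

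The two heat filters are contractions that commute with $\mathbf L_k$, so they do not increase $E$. Also $E(\mathbf X\mathbf W)\le\|\mathbf W\|_2^2E(\mathbf X)$. Using $\mathbf B_k\mathbf B_{k+1}=\mathbf 0$,

$$E(\mathbf B_k^\top\mathbf X_{k-1})=\|\mathbf B_k\mathbf B_k^\top\mathbf X_{k-1}\|^2\le\Lambda\|\mathbf B_k^\top\mathbf X_{k-1}\|^2\le\Lambda E(\mathbf X_{k-1}).$$

Likewise, $E(\mathbf B_{k+1}\mathbf X_{k+1})\le\Lambda E(\mathbf X_{k+1})$. Applying these facts to the four terms of (2) gives

$$\sqrt{E(\mathbf Z_k^l)}\le\omega\Big(2\sqrt{E(\mathbf X_k^{l-1})}+\sqrt{\Lambda E(\mathbf X_{k-1}^{l-1})}+\sqrt{\Lambda E(\mathbf X_{k+1}^{l-1})}\Big).$$

Substitute this into (4), and use $\|\mathbf X_k^l\|\le\|\mathbf Z_k^l\|$ and $1+\alpha\le2$. ∎

## D Proof of Theorem 5.5

**Upper bound.** Put $\theta=(1-e^{-2t\Lambda})/\Lambda$. By convexity, $e^{-2t\lambda}\le1-\theta\lambda$ for $0\le\lambda\le\Lambda$. Write $\mathbf X=\mathbf X_k^{l-1}$, which is nonnegative. ReLU does not increase the norm, so

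$$\begin{aligned}\|\mathbf X_k^l\|^2&\le\Big(\tfrac12\|e^{-t\mathbf L_{k,d}}\mathbf X\|+\tfrac12\|e^{-t\mathbf L_{k,u}}\mathbf X\|\Big)^2\\&\le\tfrac12\|e^{-t\mathbf L_{k,d}}\mathbf X\|^2+\tfrac12\|e^{-t\mathbf L_{k,u}}\mathbf X\|^2\\&\le\|\mathbf X\|^2-\tfrac\theta2E(\mathbf X)\le\big(1-\tfrac\theta2\gamma_k\big)\|\mathbf X\|^2 .\end{aligned}$$

Iterating gives the upper bound.

**Lower bound.** Take one channel and both weights equal to $\frac12$. A layer then maps $\mathbf x$ to $\mathbf y=(\mathbf H\mathbf x)_+$, where $\mathbf H$ is the positive definite matrix (3). This is the projected power iteration of nonnegative principal component analysis [19].

Let $Q(\mathbf x)=\langle\mathbf x,\mathbf H\mathbf x\rangle/\|\mathbf x\|^2$. For nonzero $\mathbf x\ge0$,

$$\|\mathbf x\|\,\|\mathbf y\|\ge\langle\mathbf x,\mathbf y\rangle\ge\langle\mathbf x,\mathbf H\mathbf x\rangle,$$

so $\|\mathbf y\|\ge Q(\mathbf x)\|\mathbf x\|>0$. Moreover, $\|\mathbf y\|^2=\langle\mathbf y,\mathbf H\mathbf x\rangle$. Cauchy–Schwarz in the inner product defined by $\mathbf H$ gives $\|\mathbf y\|^4\le\langle\mathbf y,\mathbf H\mathbf y\rangle\langle\mathbf x,\mathbf H\mathbf x\rangle$. Hence

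$$Q(\mathbf y)\ge\frac{\|\mathbf y\|^2}{\langle\mathbf x,\mathbf H\mathbf x\rangle}\ge Q(\mathbf x).$$

By induction, $\|\mathbf x^l\|\ge Q(\mathbf x^0)^l\|\mathbf x^0\|$.

Choose $\mathbf x^0$ to be a minimizer in Definition 4.1. Since $\mathbf H\succeq\mathbf I-\frac t2\mathbf L_k$ and $t\gamma_k\le t\Lambda\le1$, we have $Q(\mathbf x^0)\ge1-t\gamma_k/2>0$. This proves the lower bound.

Both bounds tend to $e^{-\gamma_kT}$ as $t\to0$ and $lt\to T$. ∎
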